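# Convergence of FedALL for Every Constant Decay Coefficient: Large Steps and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—FedALL combines the updates of $M$ active clients with the cached updates of the other $N-M$ clients, discounted by a coefficient $\alpha$. Its convergence theorem requires $\alpha=O(1/(N-M))$ and a step size $O(M/(NL))$. We remove both restrictions. Assume $L$-smooth clients, bounded noise and heterogeneity, uniform sampling, and sufficiently small local drift. We bound the average squared gradient for every constant $\alpha\in[0,1]$ and every step up to a constant times $1/L$. With one local step, $M\le N/2$, steps $O(\min\{1,M/\sqrt N\}/L)$ and a long enough horizon, quadratic examples match every term of the bound. For $\alpha=1$, which is MIFA, and one local step, the same step range needs no heterogeneity bound beyond the initial point. It is up to $\sqrt N$ times wider than the range previously known. Finally, suppose the global loss also has a Lipschitz Hessian. Then MIFA with a separate server step, a damped cache and an averaged output reaches expected gradient norm $\varepsilon$ in $O(\varepsilon^{-7/2})$ rounds, and heterogeneity does not enter the leading term.**

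***Index Terms*—Federated learning, partial participation, cached updates, momentum, nonconvex optimization.**

## I. Introduction

Federated learning trains one model on data held by many clients, of which only a few respond in each round [2]. The average of their updates is a noisy substitute for the average over all clients. A server can reduce this noise by storing each client's last update and reusing it while the client is away.

Zuo *et al.* [1] proposed FedALL, which gives fresh updates weight one and cached updates weight $\alpha$. The choice $\alpha=0$ is FedAvg [2], and $\alpha=1$ is MIFA [3]. Their main theorem gives a nonconvex convergence bound when
$$\alpha\le\frac{\sqrt2}{12(N-M)},\qquad \eta EL\le\frac{M}{75N},$$
where $\eta$ is the local learning rate and $E$ is the number of local steps.

These conditions leave out the cases of most interest. The first excludes MIFA. It also excludes $\alpha=M/N$, the value taken by the recommended variant FedALL-2 when the mean age in its formula equals the stationary value $N/M$. The second condition keeps the model almost still during the lifetime of a cached update.

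The usual analysis treats staleness as an error and bounds its norm. We use its structure instead. Under uniform sampling, the mean of the cache follows a momentum recursion up to martingale noise. The main staleness term then cancels against the change in a kinetic energy, however far the model has moved.

We make three contributions. *First*, under the assumptions of [1] and a condition on local drift, we prove convergence bounds for every constant $\alpha$ and for steps of order $1/L$ (Theorem 1). For $\alpha=M/N\le1/2$, the resulting rate does not depend on $N$. *Second*, for one local step and $M\le N/2$, we give matching lower bounds in the range stated in the abstract (Theorem 2). We also show that the step threshold $M/(L\sqrt N)$ is the right one for stability of MIFA's updates (Theorem 3). *Third*, under a Lipschitz Hessian, we turn large steps into a round complexity that improves on SCAFFOLD with momentum [6] at high accuracy (Theorem 4).

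The extra assumption in the last result matters. Without it, Theorem 2 shows that, within its range, tuning FedALL cannot beat the better of the FedAvg and SCAFFOLD-M worst-case orders.

## II. Related Work

### A. Cached Updates Under Partial Participation

MIFA [3] is a federated form of SAG [9]. Its nonconvex analysis assumes Lipschitz Hessians and almost surely bounded noise, and gives a rate $O(1/\sqrt T)$. Wang *et al.* [8] analyze a related asynchronous method without these assumptions, and Driggs *et al.* [10] analyze nonconvex SAG. These results use steps inversely proportional to the age of the cache. Steps of order $1/L$ are known for SAG on convex problems [9].

FedVARP [4] and SCAFFOLD [5] use the cache as an unbiased control variate, and FedStale [7] interpolates between FedAvg and FedVARP. Under smoothness and bounded noise alone, the best published guarantee we know is that of SCAFFOLD-M [6]. After initializing all clients, it needs
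$$O\!\left(\frac{LF}{\varepsilon^2}\Big(1+\frac{N^{2/3}}{M}+\frac{\sigma_l^2}{ME\varepsilon^2}\Big)\right)$$
rounds, where $F$ is the initial gap and $\sigma_l^2$ bounds the gradient noise. Table I compares step sizes.

**TABLE I. Order of the admissible step $\gamma L$ in nonconvex analyses, with local drift controlled**

| Method | Step | Condition |
|---|---|---|
| FedALL [1] | $M/N$ | $\alpha=O(1/(N-M))$ |
| MIFA, SAG [3], [8], [10] | $M/N$ or smaller | |
| FedVARP [4] | $\min\{1,M^{3/2}/N\}$ | |
| SAGA [11] | $N^{-2/3}$ | $M=1$ |
| FedALL, Theorem 1 | $1$ | any $\alpha$, bounded heterogeneity |
| MIFA, Theorem 1 | $\min\{1,M/\sqrt N\}$ | $E=1$, arbitrary heterogeneity |

### B. Variance Reduction and Momentum

For noiseless finite sums, SPIDER [12] attains the factor $\sqrt N$, which is optimal under smoothness alone [13]. It evaluates each sampled function at two models. With Lipschitz Hessians, noiseless finite sums admit still faster specialized methods [19], and we do not improve on those.

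Our proof combines the heavy-ball energy of Polyak [14] with the shifted iterate used for stochastic momentum [16]. The mean dynamics of FedALL are those of quasi-hyperbolic momentum [15]. Averaging heavy-ball iterates under a smooth Hessian appears in [17]. The exponent $7/2$ is known for stochastic optimization [18], but applying that result to sampled clients puts heterogeneity in the leading term. Damped client memories appear in DIANA [20]. What we add is an energy argument for a randomly refreshed cache, and the bounds that follow from it.

## III. Problem Setup and Algorithm

### A. Problem Setup

We minimize $f=\frac1N\sum_i f_i$ from $w_0$, with $f(w_0)-\inf f\le F$. The active sets $S_t$ are independent uniform subsets of size $M$. We write $\operatorname{avg}_i$ for the mean over all clients.

*Assumption 1 (Smoothness):* Each $\nabla f_i$ is $L$-Lipschitz.

*Assumption 2 (Local Noise):* Stochastic gradients use fresh independent samples, are unbiased, and have variance at most $\sigma_l^2$.

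*Assumption 3 (Heterogeneity):* $\operatorname{avg}_i\|\nabla f_i(w)-\nabla f(w)\|^2\le\sigma_g^2$ for all $w$.

Assumption 3 is the averaged, and hence weaker, form of the one in [1]. Let $\sigma_0^2$ be its left side at $w_0$. Put $s^2=\sigma_l^2/E$ and $V=\sigma_g^2+s^2$.

### B. FedALL With a Server Step and a Damped Cache

Fix $\alpha\in[0,1]$, $\beta\in(0,1]$ and $\gamma>0$. All caches start at $y_{i,0}=0$.

**Algorithm 1.** In round $t=0,1,\dots$:

1. Each $i\in S_t$ runs $E$ SGD steps from $w_t$ with rate $\eta$ and returns its update. The server divides it by $-\eta E$ to obtain $g_{i,t}$. Let $\hat g_t$ be the mean of these vectors.
2. The server sets $y_{i,t+1}=(1-\beta)y_{i,t}+\beta g_{i,t}$ for $i\in S_t$ and keeps the other caches. Let $m_{t+1}=\operatorname{avg}_i y_{i,t+1}$.
3. The server sets $w_{t+1}=w_t-\gamma d_t$, where
$$d_t=\theta\hat g_t+(1-\theta)m_{t+1},\qquad \theta=\frac{(1-\alpha)M}{M+\alpha(N-M)}.\tag{1}$$

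For $\beta=1$ and $\gamma=\eta E$, this is exactly FedALL with constant coefficient $\alpha$ and a full cache. Only Theorem 4 needs other values of $\beta$ and $\gamma$. We use the abbreviations
$$p=\frac{\beta M}{N},\quad h=\gamma L,\quad \mu=\min\{h,p\},\quad H=h\theta+\mu,\quad \delta=\eta(E-1)L.$$

## IV. Theoretical Analysis

### A. Bias and Variance of the Aggregation Step

Let $\mathbb E_t$ condition on the history before round $t$. Define $g_{i,t}$ also for inactive clients, as the vector they would have returned. Put $G_t=\nabla f(w_t)$ and $\bar G_t=\mathbb E_t\hat g_t=G_t+b_t$, so that $b_t$ is the bias from local drift.

There are two centered noise terms. The first is $u_t=\hat g_t-\bar G_t$. The second, $\zeta_t$, is the mean of $g_{i,t}-y_{i,t}$ over $S_t$ minus its conditional expectation. With $\omega=\theta+(1-\theta)p$, Algorithm 1 satisfies
$$m_{t+1}=(1-p)m_t+p(\bar G_t+\zeta_t),\tag{2}$$
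$$d_t=\omega\bar G_t+(1-\omega)m_t+n_t,\qquad n_t=\theta u_t+(1-\theta)p\zeta_t.\tag{3}$$
Thus the cache supplies momentum with friction $p$. The individual ages matter only through the variance of $\zeta_t$.

### B. Convergence

Below, $c$ and $C$ are universal positive constants.

*Theorem 1 (Convergence):* Let Assumptions 1–3 hold, and let $h\le c$ and $\delta^2\le cH/h$. For every $\alpha\in[0,1]$, $\beta\in(0,1]$ and $T\ge1$,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)\|^2\le\frac CH\left[\frac{LF}{T}+\frac{h^2\theta^2V+h\mu(s^2+R)}{M}+h\delta^2V\right]\tag{4}$$
with $R=\sigma_g^2$. If also $h^2\le cMp$, then (4) holds with $R=\sigma_0^2/(pT)$. If in addition $\alpha=E=1$, Assumption 3 is not needed and the terms containing $V$ are absent.

The proof is in Appendix I. For $\beta=1$, the condition $h^2\le cMp$ reads $\gamma\le\sqrt c\,M/(L\sqrt N)$. For $E=1$, the drift condition holds automatically.

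*Corollary 1:* Let Assumptions 1–3 hold, and take unmodified FedALL, with $\beta=1$ and $\gamma=\eta E$. For every $\alpha$, a suitable $\eta$ makes the left side of (4)
$$O\!\left(\sqrt{\frac{LF(\sigma_l^2/E+\theta^2\sigma_g^2)}{MT}}+\Big(\frac{LF\sqrt V}{T}\Big)^{2/3}+\frac{NLF+\sigma_g^2}{MT}\right).\tag{5}$$
If $\alpha\le M/N\le1/2$, a suitable $\eta$ also gives
$$O\!\left(\sqrt{\frac{LFV}{MT}}+\Big(\frac{LF\sqrt V}{T}\Big)^{2/3}+\frac{LF}{T}\right).\tag{6}$$
The middle terms are absent when $E=1$.

*Proof:* Here $\delta\le h$. For (5), restrict $h$ to a small multiple of $p$, so that $h\le H\le2h$. The second form of (4) is then of order
$$\frac{LF}{hT}+\frac{h(s^2+\theta^2\sigma_g^2)}{M}+h^2V+\frac{\sigma_g^2}{MT}.$$
For (6), we have $\theta\ge1/3$, so $h/3\le H\le2h$. The first form of (4) is of order $LF/(hT)+hV/M+h^2V$ for all $h$ below a small constant. Minimize over $h$ in each case. The term $h^2V$ comes only from $\delta$. ∎

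Corollary 1 of [1] has the term $(\sigma_l^2+\sigma_g^2)\sqrt{EN/(MT)}$. In (5), the factor $\sqrt N$ is gone from the leading term, local steps reduce the noise, and $\sigma_g$ is multiplied by $\theta$. In (6), staleness has no cost in order, although for $\alpha=M/N$ the cache mean carries at least half the weight in (1).

### C. Tightness

*Theorem 2 (Matching Lower Bound):* Let $E=1$, $M\le N/2$, $h\le1/2$ and $T\ge C\mu^{-1}\log(1/\mu)$. For all $\alpha,\beta,F,\sigma_l,\sigma_g$, there is a one-dimensional quadratic problem satisfying Assumptions 1–3, with gap at most $F$, on which
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)\|^2\ge\frac cH\left[\frac{LF}{T}+\frac{h^2\theta^2V+h\mu\big(s^2+\sigma_g^2/(pT)\big)}{M}\right].$$

The proof is in Appendix II. When $h\le c$ and $h^2\le cMp$, this matches (4) term by term. It concerns the time average, and is not a lower bound on the best iterate.

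The theorem also limits what tuning can achieve. If $h\theta\ge\mu$, the lower bound is at least of FedAvg's order, $\sqrt{LFV/(MT)}+LF/T$. Otherwise it is at least of order $\sqrt{LFs^2/(MT)}+NLF/(MT)$.

For noiseless MIFA with $E=1$, Appendix I gives $\sum_t\mathbb E\|m_t\|^2\le C(F/\gamma+\sigma_0^2/M)$ whenever $h\le c$ and $h^2\le cM^2/N$. The second restriction cannot be relaxed in order.

*Theorem 3 (Step Threshold):* Let $N$ be even, $M\le N/2$, $\alpha=\beta=E=1$ and $h>10M/\sqrt N$. There are noiseless $L$-smooth clients with $f\equiv0$ for which $\sum_t\mathbb E\|m_t\|^2=\infty$.

The proof is in Appendix III. These clients do not satisfy Assumption 3.

### D. Faster Convergence With Large Steps

The gradient in (4) includes oscillation of the iterates. Averaging can remove it. Draw $\tau$ uniformly from the integers in $[T/2,T-1]$, and set
$$\hat w=\sum_{k<\tau}\pi_kw_k,\qquad \pi_k\propto(1-p)^{\tau-1-k},\qquad\sum_{k<\tau}\pi_k=1.$$

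*Theorem 4 (Averaged Model):* Let Assumptions 1–3 hold and let $\alpha=1$.

(i) Suppose $h\le c$, $h^2\le cMp$, $\delta^2\le c\mu/h$ and $T\ge4/p$. Put $\mathcal E=\frac{F}{\gamma T}+\frac{ps^2}{M}+\frac{\sigma_0^2}{MT}+\delta^2V$. Then
$$\mathbb E\Big\|\sum_k\pi_k\nabla f(w_k)\Big\|^2\le C\mathcal E,\qquad \mathbb E\sum_k\pi_k\|w_k-\hat w\|^2\le \frac{C\gamma^2\mathcal E}{p^2}.\tag{7}$$

(ii) Suppose also that $\nabla^2f$ is $\rho$-Lipschitz. Given $\varepsilon>0$, put $N'=\max\{N,\sigma_l^2/(E\varepsilon^2)\}$ and $\beta=N/N'$. For suitable $\gamma$ and sufficiently small $\eta$, we have $\mathbb E\|\nabla f(\hat w)\|\le C\varepsilon$ after
$$T=O\!\left(\frac{LF}{\varepsilon^2}\Big(1+\frac{\sqrt{N'}}{M}\Big)+\frac{N'}{M}\Big(1+\frac{\sqrt\rho\,F}{\varepsilon^{3/2}}\Big)+\frac{\sigma_0^2}{M\varepsilon^2}\right)\tag{8}$$
rounds. If $E=1$, Assumption 3 is not needed.

The proof is in Appendix IV. For fixed $\sigma_l,\rho>0$ and $\varepsilon\to0$, the leading term of (8) is $\sqrt\rho\,F\sigma_l^2/(ME\varepsilon^{7/2})$. The bounds for FedALL [1], MIFA [3], FedVARP [4] and SCAFFOLD-M [6] are all of order $\varepsilon^{-4}$. Among them, only [3] assumes a Lipschitz Hessian.

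If $E\ge\sigma_l^2/(N\varepsilon^2)$, then $\beta=1$ and the cache is MIFA's own. If also $\varepsilon\le L^2/(\rho N)$, then (8) is $O\big(LF\varepsilon^{-2}(1+\sqrt N/M)\big)$ plus the start-up cost $(N+\sigma_0^2/\varepsilon^2)/M$. In this range, $\sqrt N$ replaces the $N^{2/3}+\sigma_l^2/(E\varepsilon^2)$ of SCAFFOLD-M, and each client still receives one model and returns one vector.

## V. Concluding Remarks

Viewing the cache as momentum extends the convergence theory of FedALL to every constant decay coefficient and to much larger steps. For one local step, it determines the worst-case average squared gradient up to constants in the range of Theorems 1 and 2. With a Lipschitz Hessian, the larger steps also reduce the number of rounds. Our analysis does not cover the cohort-dependent coefficient of FedALL-1, the storage-efficient module, or nonuniform participation. We also do not claim that the drift term in (4) is tight.

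## Appendix I: Proof of Theorem 1

Write $[x]=\sum_{t<T}\mathbb E\|x_t\|^2$. All such sums are finite by Assumptions 1 and 2. The symbol $\lesssim$ hides universal constants that do not depend on $c$. We choose $c$ last, small enough to absorb the terms that it multiplies.

### A. Basic Estimates

Suppose $x_0=0$ and $x_{t+1}=(1-p)x_t+x_t'+x_t''$, where $x_t''$ is a martingale difference. Young's convolution inequality for $x'$ and orthogonality for $x''$ give
$$[x]\le2[x']/p^2+2[x'']/p.\tag{9}$$

Let $\varrho_i$ be the largest conditional root-mean-square distance from $w_t$ among the $E$ points at which client $i$ evaluates a gradient. It is zero if $E=1$. Otherwise, summing the local steps gives
$$L\varrho_i\le\delta\|\nabla f_i(w_t)\|+\delta L\varrho_i+\sqrt2\,\delta s.$$
Our conditions imply $\delta\le1/2$. Put $D_t=L^2\operatorname{avg}_i\varrho_i^2$ and $D=\sum_{t<T}\mathbb ED_t$. Then
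$$\|b_t\|^2\le D_t\le16\delta^2(\|G_t\|^2+V),\qquad \operatorname{avg}_i\mathbb E_t\|g_{i,t}-\nabla f_i(w_t)\|^2\le2s^2+2D_t.\tag{10}$$

The reports are conditionally independent, and sampling without replacement does not increase the variance of a mean. Hence
$$M[u]\lesssim TV+D,\qquad M\,\mathbb E_t\|\zeta_t\|^2\le\operatorname{avg}_i\mathbb E_t\|g_{i,t}-y_{i,t}\|^2.\tag{11}$$
Applying (9) to (2) gives
$$[m]\le4[G]+4D+2p[\zeta].\tag{12}$$

### B. Energy Inequality

Let $\kappa=1/12$, and set
$$a=\min\{\gamma(1-\omega)/p,\ \kappa/L\},\qquad A=\gamma\omega+ap,\qquad B=\gamma-A\ge0.$$
Then $A=\min\{\gamma,\gamma\omega+\kappa p/L\}$. If $B>0$, then $\kappa p<h$, so $p\le1/2$ and $\mu\ge\kappa p$. It follows that
$$Lap\le\mu,\qquad LA\ge\max\{h\theta,\kappa\mu\}\ge\kappa H/2,\qquad Bp\le\gamma\mu/\kappa\le hA/\kappa^2.\tag{13}$$

Define
$$z_t=w_t-am_t,\qquad \Phi_t=f(z_t)+\frac{B\|m_t\|^2}{2p(1-p)},$$
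omitting the last term if $B=0$. By (2) and (3),
$$z_{t+1}-z_t=-(A\bar G_t+Bm_t+\gamma n_t+ap\zeta_t).$$
Also $\nabla f(z_t)=G_t+e_t$ with $\|e_t\|\le La\|m_t\|\le\kappa\|m_t\|$. Apply smoothness to $f(z_{t+1})$ and expand $\|m_{t+1}\|^2$ using (2). Dropping the index $t$ on the right,
$$\begin{aligned}\mathbb E_t\Phi_{t+1}-\Phi_t\le{}&-\langle G+e,A\bar G+Bm\rangle+LA^2\|\bar G\|^2+LB^2\|m\|^2+\tfrac L2\mathbb E_t\|\gamma n+ap\zeta\|^2\\&-B\|m\|^2+B\langle m,\bar G\rangle+Bp\big(\|\bar G\|^2+\mathbb E_t\|\zeta\|^2\big).\end{aligned}$$

The staleness term $-B\langle G,m\rangle$ cancels against $B\langle m,\bar G\rangle$, leaving $B\langle m,b\rangle$. We bound the remaining products by
$$A\|G\|\|b\|\le\tfrac A8\|G\|^2+2A\|b\|^2,\qquad B\|m\|\|b\|\le\tfrac B4\|m\|^2+B\|b\|^2,$$
$$A\|e\|\|\bar G\|\le\tfrac A{16}\|\bar G\|^2+4A(La)^2\|m\|^2,\qquad B\|e\|\|m\|\le\kappa B\|m\|^2.$$
For small $c$, (13) gives $LA^2+Bp\le A/16$ and $LB^2\le B/16$. The coefficients $L\gamma^2p^2$, $La^2p^2$ and $Bp$ of the $\zeta$ terms are all $O(\gamma\mu)$. Therefore
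$$\begin{aligned}\mathbb E_t\Phi_{t+1}-\Phi_t\le{}&-\tfrac58A\|G\|^2-\tfrac12B\|m\|^2+4A(La)^2\|m\|^2\\&+O\big(\gamma\|b\|^2+\gamma h\theta^2\mathbb E_t\|u\|^2+\gamma\mu\,\mathbb E_t\|\zeta\|^2\big).\end{aligned}$$

Sum over $t$, using $\Phi_0=f(w_0)$ and $\Phi_T\ge\inf f$. By (12) and (13),
$$4A(La)^2[m]\le\tfrac A8[G]+O(\gamma D+\gamma\mu[\zeta]).$$
Thus $\Gamma:=A[G]+B[m]$ satisfies
$$\Gamma\lesssim F+\gamma D+\gamma h\theta^2[u]+\gamma\mu[\zeta].$$

Put $W=F+\gamma TV(h\theta^2/M+\delta^2)$. Since $\gamma\delta^2\le cH/L\lesssim cA$, (10) and (11) give
$$\gamma D+\gamma h\theta^2[u]\lesssim W+c\Gamma.\tag{14}$$
After absorbing $c\Gamma$,
$$\Gamma\lesssim W+\gamma\mu[\zeta].\tag{15}$$

### C. Cache Noise for $h\le c$

For vectors $q_i$ determined before round $t$, convexity of the squared norm gives
$$\mathbb E_t\|y_{i,t+1}-q_i\|^2\le(1-p)\|y_{i,t}-q_i\|^2+p\,\mathbb E_t\|g_{i,t}-q_i\|^2.\tag{16}$$
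Taking $q_i=0$ and summing shows that $\operatorname{avg}_i[y_i]\le\operatorname{avg}_i[g_i]\lesssim[G]+TV$. By (11), $M[\zeta]\lesssim[G]+TV$.

Since $\gamma\mu\lesssim cA$, (15) becomes $\Gamma\lesssim W+\gamma\mu TV/M$. Dividing by $AT\gtrsim HT/L$ proves (4) with $R=\sigma_g^2$.

### D. Cache Noise for $h^2\le cMp$

Define $\bar w_0=w_0$, $r_t=w_t-\bar w_t$ and $\bar w_{t+1}=\bar w_t+pr_t$. Put $X_t=\operatorname{avg}_i\mathbb E\|y_{i,t}-\nabla f_i(\bar w_t)\|^2$.

The point $\bar w_{t+1}$ is determined before round $t$, so (16) applies with $q_i=\nabla f_i(\bar w_{t+1})$. Young's inequality with parameter $p/2$, together with (10), gives
$$X_{t+1}\le(1-p/2)X_t+p\,\mathbb E\big(5L^2\|r_t\|^2+4s^2+4D_t\big).$$
Summing this and using (11),
$$M[\zeta]\lesssim X_0/p+Ts^2+D+L^2[r],\qquad X_0\le\sigma_0^2+2LF.\tag{17}$$

Next, $r_{t+1}=(1-p)r_t-\gamma d_t$. Write $\bar d_t=\omega\bar G_t+(1-\omega)m_t$. By (3) and (9),
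$$L^2[r]\lesssim\frac{h^2}{p^2}[\bar d]+\frac{h^2}{p}\big(\theta^2[u]+p^2[\zeta]\big).$$
Since $\gamma=A+B$ and $\gamma\omega\le A$, (12) gives
$$\gamma[m]+\gamma[\bar d]\lesssim\Gamma+\gamma D+\gamma p[\zeta].\tag{18}$$

Multiply (17) by $\gamma p/M$ and insert these two estimates. The coefficient of $\gamma[\bar d]$ is $h^2/(Mp)\le c$, so
$$\gamma p[\zeta]\lesssim\frac{\gamma X_0+\gamma pTs^2}{M}+\gamma D+\gamma h\theta^2[u]+c\Gamma+c\gamma p[\zeta].$$
Absorb the last term and use (14):
$$\gamma p[\zeta]\lesssim W+c\Gamma+\frac{\gamma(\sigma_0^2+pTs^2)}{M}.\tag{19}$$
Multiply by $\mu/p\le1$ and substitute in (15). This gives
$$\Gamma\lesssim W+\frac{\gamma\mu}{M}\big(\sigma_0^2/p+Ts^2\big),$$
which is (4) with $R=\sigma_0^2/(pT)$.

If $\alpha=E=1$, then $\theta=\delta=D=0$, and parts B and D do not use Assumption 3. ∎

## Appendix II: Proof of Theorem 2

Take $f_i(w)=Lw^2/2+o_iw$ with $\sum_io_i=0$. Then $G_t=Lw_t$ and $b_t=0$. Equations (2) and (3) become
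$$\binom{G_{t+1}}{m_{t+1}}=\mathbf P\binom{G_t}{m_t}+\iota_t,\qquad \mathbf P=\begin{pmatrix}1-h\omega&-h(1-\omega)\\p&1-p\end{pmatrix},\qquad \iota_t=\binom{-hn_t}{p\zeta_t},$$
where the $\iota_t$ are martingale differences. For a vector $\mathbf v$, let $\phi_k(\mathbf v)$ be the first coordinate of $\mathbf P^k\mathbf v$.

### A. Impulse Responses

Put $\lambda_1=h\omega+p$ and $\lambda_0=hp$. The eigenvalues of $\mathbf P$ are $1-x$, where $x^2-\lambda_1x+\lambda_0=0$. Real roots $x$ lie in $[\lambda_0/\lambda_1,\lambda_1]\subset[\mu/2,1]$. Complex eigenvalues have squared modulus $1-\lambda_1+\lambda_0\le1-p/2$.

The spectral radius is therefore at most $1-\mu/4$, and the two-term recursion for $\phi_k$ gives
$$|\phi_k|\le k(1-\mu/4)^{k-1}(|\phi_0|+|\phi_1|)\qquad(k\ge1).$$
Under our condition on $T$, the terms with $k\le T/2-1$ thus carry at least half of $J(\mathbf v):=\sum_k\phi_k(\mathbf v)^2$.

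The generating function of $\phi_k$ is
$$\frac{k_0+k_1z}{1-(2-\lambda_1)z+(1-\lambda_1+\lambda_0)z^2},\qquad k_0=\phi_0,\quad k_1=\phi_1-(2-\lambda_1)\phi_0.$$
The standard variance formula for a stable ARMA(2,1) filter gives
$$J=\frac1{2(\lambda_1-\lambda_0)}\left[\frac{(k_0+k_1)^2}{\lambda_0}+\frac{(k_0-k_1)^2}{4-2\lambda_1+\lambda_0}\right]\ge\frac{(k_0+k_1)^2/(hp)+(k_0-k_1)^2/4}{2\lambda_1}.$$

For $\mathbf v=(1,0)$, we have $k_0+k_1=p$ and $k_0-k_1=2-p$. For $x\in[0,1]$, let $\mathbf v_x=\big(-h(\theta+(1-\theta)px),\ px\big)$. For this vector,
$$k_0+k_1=-hp\big(\theta+(1-\theta)x\big),\qquad k_0-k_1=-h\big((1-x)\theta(2-p)+x(2\omega-p)\big).$$
In particular, $|k_0+k_1|\ge hp\max\{\theta,x\}$ and $|k_0-k_1|\ge h\theta$.

If $h\ge p$, then $\lambda_1\le2H$. If $h<p$, then $\lambda_1\le3p$ and $H\ge h$. In both cases,
$$J\big((1,0)\big)\gtrsim\frac1H,\qquad J(\mathbf v_x)\gtrsim\frac{h^2\theta^2+h\mu x^2}{H}.\tag{20}$$

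### B. Three Instances

*Initial gap.* Take no noise, $o_i=0$ and $G_0^2=2LF$. Then $\mathbb EG_t=G_0\phi_t((1,0))$, so $[G]\gtrsim LF/H$.

The other two instances start at $w_0=0$. Put $x_j=\mathbb E[\zeta_ju_j]/\mathbb Eu_j^2$, so that $\mathbb E[\iota_ju_j]=\mathbf v_{x_j}\mathbb Eu_j^2$. Orthogonality of the $\iota_j$ and Cauchy–Schwarz give
$$\mathbb EG_t^2\ge\sum_{j<t}\phi_{t-1-j}(\mathbf v_{x_j})^2\,\mathbb Eu_j^2.$$
Provided $x_j\in[0,1]$, summing over $t$ and using (20) yields
$$[G]\gtrsim\sum_{j\le T/2-1}\frac{h^2\theta^2+h\mu x_j^2}{H}\,\mathbb Eu_j^2.\tag{21}$$

*Local noise.* Take $o_i=0$ and independent noise $\pm\sigma_l$. Then $\mathbb Eu_j^2=s^2/M$ and $x_j=1$. Thus $[G]\gtrsim T(h^2\theta^2+h\mu)s^2/(MH)$.

*Heterogeneity.* Take no noise and $o_i=\pm\sigma_g$ in equal numbers, with one zero if $N$ is odd. Let $\psi=\frac{N-M}{M(N-1)}\ge\frac1{2M}$. Then
$$\mathbb Eu_j^2=\psi\operatorname{avg}_io_i^2\ge\frac{\sigma_g^2}{3M},\qquad \mathbb E[\zeta_ju_j]=\psi\operatorname{avg}_i\big(o_i^2-o_i\,\mathbb Ey_{i,j}\big).$$
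The cache update gives $\operatorname{avg}_io_i\,\mathbb Ey_{i,j}=(1-(1-p)^j)\operatorname{avg}_io_i^2$. Hence $x_j=(1-p)^j$, and (21) yields
$$[G]\gtrsim\frac{(Th^2\theta^2+h\mu/p)\,\sigma_g^2}{MH}.$$

The largest of the three bounds is at least a third of their sum. ∎

## Appendix III: Proof of Theorem 3

Let $f_i(w)=\pm Lw^2/2$, with equally many of each sign, and let $w_0\ne0$. Write $y_{i,t}=\pm Lx_{i,t}$, where $x_{i,t}$ is the client's last model and is initially zero. Put
$$Z=\sum_t\mathbb E\zeta_t^2>0,\qquad X=L^2\sum_t\mathbb E\operatorname{avg}_i(w_t-x_{i,t})^2.$$
Since $G_t=0$, (2) gives $\sum_t\mathbb Em_t^2=pZ/(2-p)$. Suppose this is finite. The sampling variance formula gives $Z=\psi(X-\sum_t\mathbb Em_t^2)$, so $X\le3MZ$.

Let $r_t=w_t-\operatorname{avg}_ix_{i,t}$, so that $L^2\sum_t\mathbb Er_t^2\le X$. Then
$$r_{t+1}=(1-p)r_t-\gamma m_{t+1}-p\chi_t,$$
where $\chi_t$ is the centered mean of $w_t-x_{i,t}$ over $S_t$. It satisfies $L^2\sum_t\mathbb E\chi_t^2\le X$. Solving the recursion,
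$$r_t-\mathbb Er_t=-\gamma p\sum_{k<t}(k+1)(1-p)^k\zeta_{t-1-k}-p\sum_{k<t}(1-p)^k\chi_{t-1-k}.$$

Multiply by $L$ and take total second moments over $t$. The first sum contributes at least $h^2Z/(8p)$, because $\sum_k(k+1)^2(1-p)^{2k}\ge1/(8p^3)$. The second sum and the left side each contribute at most $X$. By the triangle inequality,
$$\frac{h^2Z}{8p}\le4X\le12MZ.$$
Hence $h^2\le96M^2/N$, a contradiction. ∎

## Appendix IV: Proof of Theorem 4

(i) With $\theta=0$, inequalities (14), (15), (18) and (19) give
$$[m]+D+p[\zeta]\lesssim T\mathcal E.\tag{22}$$
Let $q_0=0$ and $q_{t+1}=(1-p)q_t+p(b_t+\zeta_t)$. By (9), $[q]\lesssim T\mathcal E$. Unrolling (2),
$$\sum_{k<\tau}\pi_kG_k=\frac{m_\tau-q_\tau}{1-(1-p)^\tau}.$$
The denominator is at least $1/2$, and $\tau$ is uniform on at least $T/3$ values. This proves the first bound in (7).

For the second bound, the weighted mean minimizes the weighted squared distance, and $w_{j+1}-w_j=-\gamma m_{j+1}$. Thus
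$$\sum_k\pi_k\|w_k-\hat w\|^2\le\sum_k\pi_k\|w_k-w_{\tau-1}\|^2\le2\gamma^2\sum_{\ell<\tau}p(1-p)^\ell\,\ell\sum_{j=\tau-\ell}^{\tau-1}\|m_j\|^2.$$
For fixed $\ell$, each $j$ occurs for at most $\ell$ values of $\tau$. Now use $\sum_\ell p(1-p)^\ell\ell^2\le2/p^2$ and (22).

(ii) Expand each $\nabla f(w_k)$ around $\hat w$. The linear terms average to zero, and each remainder is at most $\frac\rho2\|w_k-\hat w\|^2$. By (7),
$$\mathbb E\|\nabla f(\hat w)\|\lesssim\sqrt{\mathcal E}+\rho\gamma^2\mathcal E/p^2.$$
Here $p=M/N'$. Choose
$$\gamma=\min\Big\{\frac cL,\ \frac{\sqrt c\,M}{L\sqrt{N'}},\ \frac{p}{\sqrt{\rho\varepsilon}}\Big\},\qquad T=\Big\lceil\frac{F}{\gamma\varepsilon^2}+\frac{\sigma_0^2}{M\varepsilon^2}+\frac4p\Big\rceil,$$
and take $\eta$ small enough that $\delta^2\le c\mu/h$ and $\delta^2V\le\varepsilon^2$. The conditions of (i) hold, $\mathcal E\le4\varepsilon^2$, and $\rho\gamma^2/p^2\le1/\varepsilon$. This proves (8). ∎
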